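\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ts}{\theta^\star}
\newcommand{\Lc}{L^{\mathrm{CoT}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Chain-of-Thought Training on Quadratic Functions:\\ A Short Convergence Proof via One Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
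We revisit the main theorem of Li, Zhang, Duan, and Zhang (2026). It states that a three-head transformer, trained by gradient flow to predict the weights of a quadratic function in context, reaches polynomially small inference loss in logarithmic time. We ask: \emph{How much must one know about the training loss to prove this?} First, we show that the orders of magnitude of its coefficients suffice. One explicit Lyapunov function replaces the expansion of the gradients and both stages of the original analysis. The proof covers all the original parameters and initializations, and it removes a logarithmic factor from the loss bound. Second, we make one necessary correction. The original proof conditions on a high-probability event and disregards its complement. Our theorem states such a conditioning explicitly, excluding probability at most $e^{-\sqrt d}$ in dimension $d$. We prove that without it the claim is false for every initialization that the original paper allows: the trained model then has inference loss of order at least $d$.
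\end{abstract}

\section{Introduction}\label{sec_intro}

A model trained with chain of thought sees correct intermediate steps during training, but reads its own outputs at test time. A guarantee for such a model therefore has two parts. Training must find good weights, and the errors made with those weights must stay small during generation.

Li et al.~\cite{li} study both parts for in-context weight prediction with quadratic functions. The prompt holds $n$ examples $(x_j,\ip{x_j}{\ts}^2)$ in dimension $d$, and the correct steps are $T=\Theta(\log d)$ iterates of gradient descent. They construct a three-head transformer that performs these steps. Their main theorem \cite[Theorem 3.4]{li} says that gradient flow, by approaching this construction, attains inference loss $1/\mathrm{poly}(d)$.

Their argument computes the gradient of each block of each head and approximates the empirical iterates by a scalar recursion. It then splits the training dynamics into main terms and interaction terms, and uses one gradient-domination inequality far from the construction and another near it. The bound on the interaction terms and the two inequalities are asserted without derivation. We know of no other proof.

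We give a complete proof that needs none of these steps. By symmetry, training moves only two scalars $v$ and $k$. The training loss is quadratic in
\begin{equation}\label{eq_sw}
s=vk^3-1,\qquad w=vk(k^2-1).
\end{equation}
Here $s$ is an error in the step size, so its effect fades as gradient descent converges. The error $w$ moves the fixed point, so it is paid at all $T$ steps. Thus the coefficient of $w^2$ is larger than the others by a factor of order $T$. We exhibit a function $\Phi(v,k)$ with $\ip{\nabla\Phi}{\nabla w}=2w$. In its derivative along the flow, the large coefficient appears only with a favorable sign, and it absorbs the cross terms (Theorem~\ref{thm_main}).

The statement in \cite{li} needs one correction. Its losses are written as expectations over all Gaussian prompts, while the proof of \cite[Lemma A.6]{li} conditions on an event of probability $1-d^{-10}$ and never estimates the complement. On rare prompts gradient descent diverges doubly exponentially, and these prompts dominate both losses. We therefore condition the losses on an explicit event, and we prove that the unconditioned claim fails (Proposition~\ref{prop_fail}).

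\textbf{Summary of contributions.} First, we give a short, self-contained proof of the convergence theorem with the conditioning made explicit. It applies to a larger set of initializations and improves the inference loss by a factor of $\log d$. Second, we show that the conditioning cannot be dropped. The convergence proof does not depend on this second result.

\section{Preliminaries}\label{sec_prelim}

We use the setting of \cite[Section 3.2 and Appendix A.3]{li}. Fix constants $\kappa\in(0,1/24]$, $\mu\in(0,4]$, $\alpha_0\in[3/4,1)$, and $C>0$ with $aC>1$, where $a=\log\frac1{1-\mu\kappa}$. Let
\[
n=\Theta(d^2\log^5d),\qquad \eta=\kappa/d,\qquad T=\lceil C\log d\rceil .
\]
Under the distribution $\cD$, the vectors $\ts,x_1,\dots,x_n$ are independent samples from $\mathcal N(0,I_d)$, and $y_j=\ip{x_j}{\ts}^2$. Define
\[
P(\theta)=\frac{2\eta}n\sum_{j=1}^n\ip{x_j}{\theta}^3x_j,\qquad
Q=\frac{2\eta}n\sum_{j=1}^ny_jx_jx_j^\top,\qquad
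g(\theta)=\theta-P(\theta)+Q\theta .
\]
The map $g$ is one gradient step on $\frac1{2n}\sum_j(\ip{x_j}{\theta}^2-y_j)^2$. The correct steps are $\theta_0=\alpha_0\ts$ and $\theta_{i+1}=g(\theta_i)$. The labels are $\bar\theta_i=\theta_i$ for $i<T$, and $\bar\theta_T=\ts$.

Tokens have four blocks, of sizes $d,1,d,1$. The columns of the input $Z_i$ are $(x_j,y_j,0,0)$ for $j\le n$, followed by $(0,0,\theta_0,1),\dots,(0,0,\theta_i,1)$. On an input $Z$ with last column $\zeta$, the transformer returns
\[
f_W(Z)=\zeta+\sum_{h=1}^3W^{PV_h}Z\,\phi_h\big(Z^\top W^{KQ_h}\zeta/n\big),
\]
where $\phi_1$ cubes each entry and $\phi_2,\phi_3$ square each entry. As in \cite[Assumption A.8]{li}, some blocks are tied or frozen:
\[
W^{PV_h}_{31}=c_hW^{PV}_{31},\qquad W^{KQ_h}_{13}=W^{KQ}_{13},\qquad W^{KQ_h}_{14}=0,\qquad W^{KQ_h}_{24}=b_h,
\]
with $(c_1,c_2,c_3)=(-2\eta n^2,\eta n/2,-\eta n/2)$ and $(b_1,b_2,b_3)=(0,1,-1)$. The trainable parameters are $W^{PV}_{31}$, $W^{KQ}_{13}$, and all blocks not listed. We write $W(v,k)$ for the weights with $W^{PV}_{31}=vI$, $W^{KQ}_{13}=kI$, and all unlisted blocks zero.

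At test time, $\widehat Z_0=Z_0$ and $\widehat Z_{i+1}=[\widehat Z_i,f_W(\widehat Z_i)]$. For a distribution $\cD'$ of prompts, the training loss and the inference loss are
\begin{align*}
\Lc(f_W;\cD')&=\frac12\,\E_{\cD'}\sum_{i=0}^{T-1}\norm{f_W(Z_i)-(0,0,\bar\theta_{i+1},1)}^2,\\
L(f_W;\cD')&=\frac12\,\E_{\cD'}\norm{f_W(\widehat Z_{T-1})-(0,0,\ts,1)}^2 .
\end{align*}

\textbf{Problem statement.} Let $M(h_1,h_2,h_3,h_4)=\frac1n\sum_j\prod_{l=1}^4\ip{x_j}{h_l}$ and $\delta=1/\log d$. We call a prompt \emph{regular} if it lies in the event
\[
\cG=\Big\{\norm{M-\E M}\le\delta\ \text{ and }\ \big|\norm{\ts}^2/d-1\big|\le\delta\Big\}.
\]
Let $\cD_\cG$ be $\cD$ conditioned on $\cG$. For $\cD'=\cD_\cG$ and for $\cD'=\cD$, we ask how the inference loss behaves along the gradient flow $\dot W=-\nabla\Lc(f_W;\cD')$ of the trainable parameters.

\textbf{Notations.} The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices. For a multilinear form, it is the supremum over unit arguments. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$, and the positive constant $c$, may depend on the fixed constants above and on the set $\cK_0$ below. They never depend on $d$, the step, the time, or the prompt. Throughout, $d$ is sufficiently large.

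\section{Theoretical Analysis}\label{sec_theory}

We first reduce the model to two scalars and show that gradient descent contracts on regular prompts. We then state the convergence theorem and the counterexample. All proofs are in Appendix~\ref{sec_proofs}.

\subsection{Reduction and Contraction}

The first lemma contains the construction of \cite{li} as the case $v=k=1$.

\begin{lemma}\label{lem_reduce}
With weights $W(v,k)$, the transformer maps a last token $(0,0,\theta,1)$ to $(0,0,f(\theta),1)$, where
\begin{equation}\label{eq_f}
f(\theta)=\theta-vk^3P(\theta)+vk\,Q\theta=g(\theta)+s\,(g(\theta)-\theta)-w\,Q\theta .
\end{equation}
Under either $\cD$ or $\cD_\cG$, gradient flow from $W(v_0,k_0)$ stays of the form $W(v,k)$ for all $t\ge0$. It satisfies $(\dot v,\dot k)=-\nabla E$, where $E(v,k)=\Lc(f_{W(v,k)})/d$.
\end{lemma}

We write $\widehat\theta_0=\theta_0$ and $\widehat\theta_{i+1}=f(\widehat\theta_i)$ for the generated steps. The second lemma is all that we need to know about the data. Let $\cB=\{\theta:\norm{\theta-\ts}\le0.3\norm{\ts}\}$.

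\begin{lemma}\label{lem_contract}
We have $\Pr_\cD(\cG^c)\le e^{-\sqrt d}$. On $\cG$:
\begin{enumerate}
\item[(i)] $\norm{P(\theta)}\lesssim\sqrt d$ and $\norm{Q\theta}\asymp\sqrt d$ for $\theta\in\cB$;
\item[(ii)] $g$ is $(1-\kappa/4)$-Lipschitz on $\cB$ and fixes $\ts$;
\item[(iii)] $\norm{\theta_i-\ts}\le\norm{\ts}/4$ and $\norm{\theta_i-\ts}\lesssim\sqrt d\,(1-4\kappa)^i$ for $0\le i\le T$.
\end{enumerate}
\end{lemma}

\subsection{Learning Dynamics in Quadratic Models}

For $x>1/3$, let $F(x)=\frac{x-1}3+\frac29\log\frac2{3x-1}$. Define
\[
H(v,k)=v^2-F(k^2),\qquad \Omega=\{(v,k):v>0,\ k>1/\sqrt3,\ H(v,k)>0\}.
\]
The initializations allowed in \cite[Assumption A.8]{li} are the weights $W(v_0,k_0)$ with $1/\sqrt3+\sigma\le k_0\le1$, $0<v_0\le1/\sigma$, and $H(v_0,k_0)\ge\sigma^2$, for a constant $\sigma\in(0,1/4)$. These pairs form a compact subset of $\Omega$.

\begin{theorem}\label{thm_main}
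Let $\cK_0\subset\Omega$ be compact. There are constants $c,t_0>0$ for which the following holds. Run gradient flow on $\Lc(\cdot\,;\cD_\cG)$ from $W(v_0,k_0)$, with any $(v_0,k_0)\in\cK_0$, and let $\psi(t)=e^{-ct}+d^{-2aC}$. Then, for all $t\ge t_0$,
\[
(v-1)^2+(k-1)^2\lesssim\psi(t),\qquad
L(f_W;\cD_\cG)\lesssim d\,\psi(t),\qquad
\Lc(f_W;\cD_\cG)\lesssim d\,\psi(t)\log d .
\]
Moreover, $\norm{\widehat\theta_T-\ts}^2\lesssim d\,\psi(t)$ on every regular prompt.
\end{theorem}

From time $(2aC/c)\log d$ onward, the inference loss is $O(d^{1-2aC})$ and the training loss is $O(d^{1-2aC}\log d)$. In the terms of \cite[Theorem 3.4]{li}, time $O(\log d+\log\frac1{\epsilon_0})$ suffices for $\Lc\le\epsilon_0$ and $L\le\epsilon_1$, for all $\epsilon_0,\epsilon_1\in(\Theta(d^{1-2aC}\log d),1)$. The pointwise bound applies to a fresh prompt from $\cD$ with probability at least $1-e^{-\sqrt d}$.

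The proof, in Appendix~\ref{sec_proof_main}, shows that
\begin{equation}\label{eq_Phi}
\Phi(v,k)=v^2-1-\log H(v,k)
\end{equation}
satisfies $\dot\Phi\le-c\Phi+O(d^{-2aC})$ from time zero onward.

Next, we show that $\cD_\cG$ cannot be replaced by $\cD$.

\begin{proposition}\label{prop_fail}
Under the unconditioned distribution $\cD$:
\begin{enumerate}
\item[(i)] The construction has inference loss $L(f_{W(1,1)};\cD)\ge\exp(cd^6)$.
\item[(ii)] Run gradient flow on $\Lc(\cdot\,;\cD)$ from $W(v_0,k_0)$, with any $|v_0|\le e^d$ and $k_0\in\R$. Then $L(f_W;\cD)\ge(1-\alpha_0)^2d/4$ at all times $1\le t\le e^{\sqrt d/10}$.
\end{enumerate}
\end{proposition}

In part (ii), the divergent prompts drive $vk^3$ and $vk$ almost to zero, so the model learns to copy its last token. The statement covers every initialization in \cite[Assumption A.8]{li}. We make no claim about initial weights outside the family $W(v,k)$.

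\textbf{Comparison with prior work.} We take from \cite{li} the construction, the observation that the loss is quadratic in $vk^3$ and $vk$, and the idea of summing generation errors along contracting Jacobians. The function $F$ is also theirs. It appears in their assumption on the initialization, though their proof makes no explicit use of it. The new ingredient is $\Phi$, together with the identity \eqref{eq_key}. Because of this identity, we never evaluate a coefficient of the loss. We thus need no approximate trajectory, no interaction terms, and no division of training into stages.

\section{Related Work}\label{sec_related}

\textbf{Training dynamics of multi-step reasoning.} Huang, Wang, and Lee \cite{huang} analyze chain-of-thought training for weight prediction with linear functions. The two-stage scheme of \cite{li} follows theirs, and they also show that unused blocks stay zero. Rotational symmetry is a standard tool for such reductions; see Ahn et al.~\cite{ahn}. Later work treats logistic regression \cite{zhangcao} and heavy-ball acceleration \cite{cai}.

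\textbf{Phase retrieval and moment tensors.} The in-context problem is real phase retrieval. Local contraction of gradient descent for this problem is well known from Cand\`es, Li, and Soltanolkotabi \cite{candes} and White, Sanghavi, and Ward \cite{white}. Al-Ghattas, Chen, and Sanz-Alonso \cite{alghattas} give sharp bounds on $\norm{M-\E M}$. Lemma~\ref{lem_contract} is an easy case of these ideas, and we prove it directly.

\textbf{Lyapunov functions for two time scales.} The function $\Phi$ is the sum of a function of the slow variable $H$ and a function of the fast variable $k$. This is the composite Lyapunov method of singular perturbation theory; see Saberi and Khalil \cite{saberi}. The proof of Proposition~\ref{prop_fail} uses homogeneity to track the squared norm of a layer, as in Du, Hu, and Lee \cite{du}.

\section{Conclusion}

On regular prompts, the convergence theorem of \cite{li} follows from one contraction estimate and one Lyapunov function. The contraction estimate gives the sizes of the coefficients of the training loss, and it also controls the errors made during generation. Some treatment of irregular prompts is necessary, since otherwise they determine what the model learns.

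\appendix
\section{Complete Proofs}\label{sec_proofs}

The appendix has three parts.
\begin{itemize}
\item \textbf{Appendices~\ref{sec_proof_reduce} and~\ref{sec_proof_contract}} prove the two lemmas.
\item \textbf{Appendix~\ref{sec_proof_main}} proves Theorem~\ref{thm_main}.
\item \textbf{Appendix~\ref{sec_proof_fail}} proves Proposition~\ref{prop_fail}, which the theorem does not use.
\end{itemize}
We use two textbook facts. First, $\Pr(|\chi^2_d/d-1|>r)\le2e^{-dr^2/8}$ for $0<r\le1$. Second, the unit sphere of $\R^d$ has a $\frac18$-net with at most $17^d$ points.

\subsection{Proof of Lemma~\ref{lem_reduce}}\label{sec_proof_reduce}

\begin{proof}
At $W(v,k)$, the score vector $\xi_h=Z^\top W^{KQ_h}\zeta/n$ has entries $(k\ip{x_j}{\theta}+b_hy_j)/n$ for $j\le n$, and zeros afterwards. Thus head $h$ adds $c_hv\sum_{j\le n}\phi_h(\xi_{h,j})x_j$ to the third block. The first head adds $-vk^3P(\theta)$. The other two together add $vk\,Q\theta$, because $(x+y)^2-(x-y)^2=4xy$. This proves \eqref{eq_f}.

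Consider one training step with residual $e$, which is supported on block $3$. The gradients of $\norm{e}^2/2$ in $W^{PV_h}$ and $W^{KQ_h}$ are
\[
e\,\big(Z\phi_h(\xi_h)\big)^\top\qquad\text{and}\qquad
\tfrac1nZ\big((Z^\top (W^{PV_h})^\top e)\odot\phi_h'(\xi_h)\big)\zeta^\top .
\]
Both $\phi_h(\xi_h)$ and $Z^\top(W^{PV_h})^\top e$ vanish after coordinate $n$. Hence the first gradient is supported on blocks $31$ and $32$. The second is supported on blocks $13$ and $23$ and the frozen blocks.

Now apply one orthogonal matrix to $\ts$ and all $x_j$. This preserves $\cD$ and $\cD_\cG$, conjugates the blocks $31$ and $13$, and rotates the vectors in blocks $32$ and $23$. In expectation, the former are therefore multiples of $I$ and the latter are zero. So the gradient is tangent to the plane $\{W(v,k)\}$. The loss is a nonnegative polynomial in the weights, so its gradient flow is unique, exists for all $t\ge0$, and stays in this plane. The factor $1/d$ in $E$ comes from $\norm{I}_F^2=d$.
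\end{proof}

\subsection{Proof of Lemma~\ref{lem_contract}}\label{sec_proof_contract}

\begin{proof}
\textbf{(1) Probability of $\cG$.} Fix unit vectors $h_1,\dots,h_4$. For $x\sim\mathcal N(0,I_d)$, let $G_l=\ip{x}{h_l}$, $Y=G_1G_2G_3G_4$, and $Y'=Y\mathbf 1\{\norm x^2\le2d\}$. By Cauchy--Schwarz, $\E Y'=\E Y+O(e^{-d/16})$. For $\lambda=\pm1/(8d)$ we have $|\lambda Y'|\le(G_1^2+G_2^2)/8$. H\"older's inequality with three equal exponents then gives $\E[Y^2e^{|\lambda Y'|}]=O(1)$. Since $e^z\le1+z+z^2e^{|z|}$, we obtain $\E e^{\lambda Y'}\le\exp(\lambda\E Y+O(d^{-2}))$. By Markov's inequality,
\[
\Pr\Big(\Big|\frac1n\sum_{j=1}^nY_j'-\E Y\Big|>\frac\delta2\Big)\le2\exp\Big(-\frac{n\delta}{16d}+O\Big(\frac n{d^2}\Big)\Big)\le e^{-cd\log^4d}.
\]
The norm of a $4$-linear form is at most twice its largest absolute value on quadruples from a $\frac18$-net. A union bound over these quadruples, the events $\norm{x_j}^2>2d$, and the condition on $\norm{\ts}$ gives
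\[
\Pr(\cG^c)\le17^{4d}e^{-cd\log^4d}+2ne^{-d/8}+2e^{-d\delta^2/8}\le e^{-\sqrt d}.
\]

\noindent\textbf{(2) The Jacobian.} Work on $\cG$. For $\theta\in\cB$, let $u=\ts/\norm{\ts}$, $z=\theta/\norm{\ts}$, and $r=\norm{z-u}\le0.3$. Since $\E M(z,z,\cdot,\cdot)=\norm z^2I+2zz^\top$ and $\eta\norm{\ts}^2=\kappa+O(\delta)$,
\[
\nabla P(\theta)=6\kappa(\norm z^2I+2zz^\top)+O(\delta),\qquad Q=2\kappa(I+2uu^\top)+O(\delta).
\]
As $P(\theta)=\frac13\nabla P(\theta)\theta$, this proves (i). It also gives $\nabla g(\theta)=I-\kappa\Gamma+O(\delta)$, where
\begin{align*}
\Gamma&=(6\norm z^2-2)I+12zz^\top-4uu^\top\\
&=(6\norm z^2-2)I+2(3z-u)(3z-u)^\top-6(z-u)(z-u)^\top .
\end{align*}
By the first line, the eigenvalues of $\Gamma$ are at most $18(1.3)^2-2<30$. By the second, they are at least $6(1-r)^2-2-6r^2=4-12r$. Since $1-30\kappa\ge-1/4$ and $1-4\kappa\ge5/6$,
\begin{equation}\label{eq_jac}
\norm{\nabla g(\theta)}\le1-4\kappa+12\kappa r+O(\delta)\le1-\kappa/4 .
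\end{equation}
Together with $P(\ts)=Q\ts$, this proves (ii).

\smallskip\noindent\textbf{(3) The rate.} Let $r_i=\norm{\theta_i-\ts}/\norm{\ts}$. By (ii), $r_i\le\frac14(1-\kappa/4)^i$, so $\sum_ir_i=O(1)$. Applying \eqref{eq_jac} on the segment from $\ts$ to $\theta_i$ gives $r_{i+1}\le(1-4\kappa)e^{O(r_i+\delta)}r_i$. Multiplying these bounds proves (iii), because $T\delta=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_proof_main}

\begin{proof}
Let $\varepsilon=d^{-aC}$. Since $\mu\le4$, we have $(1-4\kappa)^T\le\varepsilon$. All expectations are under $\cD_\cG$.

\smallskip\noindent\textbf{(1) Sizes of the coefficients.} Let $\Delta_i=\theta_{i+1}-\theta_i$. By \eqref{eq_f},
\begin{equation}\label{eq_E}
E=\frac1{2d}\,\E\sum_{i=0}^{T-1}\big\|s\Delta_i-w\,Q\theta_i+\mathbf 1\{i=T-1\}(\theta_T-\ts)\big\|^2 .
\end{equation}
Lemma~\ref{lem_contract} gives
\[
\sum_{i<T}\norm{\Delta_i}\lesssim\sqrt d,\qquad
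\norm{\Delta_0}\ge\frac\kappa4\norm{\theta_0-\ts}\gtrsim\sqrt d,\qquad
\norm{Q\theta_i}\asymp\sqrt d,\qquad
\norm{\theta_T-\ts}\lesssim\varepsilon\sqrt d .
\]
Let $A_s=\frac1d\E\sum_{i<T}\norm{\Delta_i}^2\asymp1$ and $A_w=\frac1d\E\sum_{i<T}\norm{Q\theta_i}^2\asymp T$. Differentiating \eqref{eq_E} as a function of $(s,w)$, we get
\begin{equation}\label{eq_partials}
\partial_sE=A_ss+O(|w|+\varepsilon),\qquad \partial_wE=A_ww+O(|s|+\varepsilon).
\end{equation}

\noindent\textbf{(2) The Lyapunov function.} We have $F(1)=0$ and $F'(x)=\frac{x-1}{3x-1}$. Thus $F$ is positive except for a double zero at $1$. It also tends to infinity at both ends of $(1/3,\infty)$. Rewriting \eqref{eq_Phi} as
\[
\Phi=(H-1-\log H)+F(k^2),
\]
we see that $\cK=\{(v,k)\in\Omega:\Phi\le1+\max_{\cK_0}\Phi\}$ is compact. On $\cK$, the definitions \eqref{eq_sw} give $|w|\asymp|k-1|$ and $s=v-1+O(|w|)$. Hence $H-1=(v+1)s+O(|w|)$, and
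\begin{equation}\label{eq_equiv}
\Phi\asymp(H-1)^2+(k-1)^2\asymp s^2+w^2\asymp(v-1)^2+(k-1)^2 .
\end{equation}
The gradients in $(v,k)$ are
\[
\nabla\Phi=\frac2H\big(v(H-1),\,kF'(k^2)\big),\qquad
\nabla w=\big(k(k^2-1),\,v(3k^2-1)\big),\qquad
\nabla s=(k^3,\,3vk^2).
\]
Therefore, with $\beta=2vk^3(v+1)/H\asymp1$,
\begin{equation}\label{eq_key}
\ip{\nabla\Phi}{\nabla w}=2w,\qquad
\ip{\nabla\Phi}{\nabla s}=\frac{2vk^3}H\big(H-1+3F'(k^2)\big)=\beta s+O(|w|).
\end{equation}
The flow is $(\dot v,\dot k)=-\partial_sE\,\nabla s-\partial_wE\,\nabla w$. On $\cK$, equations \eqref{eq_partials} and \eqref{eq_key} give
\begin{align*}
\dot\Phi&=-\beta A_ss^2-2A_ww^2+O\big(|sw|+w^2+\varepsilon|s|+\varepsilon|w|\big)\\
&\le-\tfrac12\beta A_ss^2-\big(2A_w-O(1)\big)w^2+O(\varepsilon^2)\\
&\le-c\,\Phi+O(\varepsilon^2).
\end{align*}
The second line is Young's inequality. The third uses $A_w\asymp T\to\infty$ and \eqref{eq_equiv}. In particular, $\dot\Phi<0$ on the boundary of $\cK$, so the flow never leaves $\cK$. Gr\"onwall's inequality gives $\Phi\lesssim\psi(t)$ for all $t\ge0$. The bound on $(v,k)$ now follows from \eqref{eq_equiv}. So does the bound on the training loss, since $E\lesssim s^2+Tw^2+\varepsilon^2$ by \eqref{eq_E}.

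\smallskip\noindent\textbf{(3) The inference loss.} Fix a regular prompt. By \eqref{eq_f} and Lemma~\ref{lem_contract}(i),
\[
\nu:=\sup_{\theta\in\cB}\norm{f(\theta)-g(\theta)}\lesssim\sqrt d\,(|s|+|w|)\lesssim\sqrt{d\,\psi(t)} .
\]
Choose the constant $t_0$ so that $4\nu/\kappa\le\norm{\ts}/20$ for $t\ge t_0$. We claim that $\norm{\widehat\theta_i-\theta_i}\le4\nu/\kappa$ for all $i\le T$. This holds for $i=0$. If it holds for $i$, then $\widehat\theta_i\in\cB$ by Lemma~\ref{lem_contract}(iii), and part (ii) gives
\[
\norm{\widehat\theta_{i+1}-\theta_{i+1}}\le\nu+\norm{g(\widehat\theta_i)-g(\theta_i)}\le\nu+(1-\kappa/4)\,4\nu/\kappa=4\nu/\kappa .
\]
Hence $\norm{\widehat\theta_T-\ts}^2\lesssim\nu^2+d\varepsilon^2\lesssim d\,\psi(t)$. Taking the expectation completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_fail}}\label{sec_proof_fail}

\begin{proof}
All expectations are now under $\cD$. For a random vector $U$, write $\norm U_{L^r}=(\E\norm U^r)^{1/r}$. Let $N=\max_{i<T}\norm{\theta_i}$. Its moments are finite, since each $\theta_i$ is a polynomial in Gaussian variables.

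\smallskip\noindent\textbf{(1) Divergent prompts.} Consider the event that $\norm{M-\E M}\le\delta$ and $\gamma:=\eta\norm{\ts}^2\ge1/(1-\alpha_0)$. The two conditions are independent. The second holds if the first coordinate of $\ts$ exceeds a constant times $\sqrt d$. So the event has probability at least $e^{-O(d)}$.

On this event, $\norm M\le4$ and $M(z,z,z,z)\ge2\norm z^4$ for all $z$. With $u=\ts/\norm{\ts}$ and $z_i=\theta_i/\norm{\ts}$, gradient descent reads
\[
z_{i+1}=z_i-2\gamma\big(M(z_i,z_i,z_i,\cdot)-M(u,u,z_i,\cdot)\big).
\]
Thus $\ip{z_1}u\ge4\gamma\alpha_0(1-\alpha_0^2)\ge2$. Whenever $\norm{z_i}\ge2$,
\[
\norm{z_{i+1}}\ge2\gamma\big(2\norm{z_i}^3-4\norm{z_i}\big)-\norm{z_i}\ge\norm{z_i}^3 .
\]
Hence $\norm{z_i}\ge2^{3^{i-1}}$ for $i\ge1$. Since $e^{6a}\le(6/5)^6<3$ and $aC>1$, we have $3^T\ge d^6$. Taking $i=T$ proves (i). Taking $i=T-1$ gives $\norm N_{L^4}\ge\exp(cd^6)$.

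\smallskip\noindent\textbf{(2) The cubic term dominates.} Stack the $T$ steps into the random vectors
\[
U=(P(\theta_i))_{i<T},\qquad V=(Q\theta_i)_{i<T},\qquad R=(\theta_i-\bar\theta_{i+1})_{i<T},
\]
and let $m=\sqrt d\,(1+|v_0|)+\norm V_{L^2}+\norm R_{L^2}$. We claim that
\begin{equation}\label{eq_dom}
m^3\le e^{-\sqrt d/5}\,\norm U_{L^2}.
\end{equation}
Let $S=\frac1n\sum_jx_jx_j^\top$. By Cauchy--Schwarz, $\ip{P(\theta)}{\theta}\ge2\eta(\theta^\top S\theta)^2$. So, almost surely,
\[
N^3\le\frac{\norm{S^{-1}}^2}{2\eta}\norm U,\qquad \norm V\le\sqrt T\,\norm Q\,N,\qquad \norm R\le3\sqrt T\,N .
\]
Every fixed moment of $\norm Q\le\frac{2\eta}n\norm{\ts}^2\sum_j\norm{x_j}^4$ is at most $d^{O(1)}$. The same holds for $\norm{S^{-1}}\le\operatorname{Tr}S^{-1}$. Indeed, $n/(S^{-1})_{ll}$ is the squared distance from row $l$ of $[x_1,\dots,x_n]$ to the span of the other rows, so it has law $\chi^2_{n-d+1}$. H\"older's inequality now gives
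\[
\norm N_{L^4}^3=\norm{N^3}_{L^{4/3}}\le d^{O(1)}\norm U_{L^2},\qquad
\norm V_{L^2}+\norm R_{L^2}\le d^{O(1)}\norm N_{L^3}.
\]
By Lemma~\ref{lem_contract}, $N\lesssim\sqrt d$ on $\cG$. Thus $\norm N_{L^3}\le O(\sqrt d)+\Pr(\cG^c)^{1/12}\norm N_{L^4}$. Since $\norm N_{L^4}\ge\exp(cd^6)$ and $|v_0|\le e^d$, we obtain $m\le d^{O(1)}e^{-\sqrt d/12}\norm N_{L^4}$. Cubing proves \eqref{eq_dom}.

\smallskip\noindent\textbf{(3) The trained model.} Let $p=vk^3$, $q=vk$, and $Y=pU-qV$. By Lemma~\ref{lem_reduce}, $\Lc=\frac12\norm{Y-R}_{L^2}^2$. Since $Y$ is linear in $v$,
\[
2d\,v\dot v=-2\,\E\ip{Y-R}{Y}\le\norm R_{L^2}^2-\norm{Y-R}_{L^2}^2 .
\]
We integrate this and use that the training loss does not increase. At any time $t\ge1$,
\[
d\,v^2+t\,\norm{Y-R}_{L^2}^2\le d\,v_0^2+t\,\norm R_{L^2}^2\le t\,m^2 .
\]
Therefore $v^2\le tm^2$ and $\norm Y_{L^2}\le2m$. The latter gives $|p|\,\norm U_{L^2}\le(2+|q|)m$. By \eqref{eq_dom} and $m\ge1$,
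\[
|p|\le(2+|q|)e^{-\sqrt d/5},\qquad |q|^3=v^2|p|\le t\,(2+|q|)e^{-\sqrt d/5}.
\]
For $t\le e^{\sqrt d/10}$, it follows that $|p|+|q|\lesssim e^{-\sqrt d/30}$.

On $\cG$, equation \eqref{eq_f} and Lemma~\ref{lem_contract}(i) show that $f$ moves each point of $\cB$ by $O(\sqrt d\,e^{-\sqrt d/30})$. So the generated steps stay in $\cB$, and $\norm{\widehat\theta_T-\theta_0}=o(1)$. The regular prompts alone therefore contribute $(\frac12-o(1))(1-\alpha_0)^2d$ to the inference loss. This proves (ii).
\end{proof}

\end{document}
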